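# Simultaneous confidence bands of arbitrary shape for cumulative hazard via exponential weights and box calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed-width confidence band around the Nelson–Aalen estimator, the usual bootstrap schemes are equivalent to first order, and so are grid and box calibration. We ask which of these procedures remain valid when the shape of the band is left free. We show that box calibration with exponential weights attains nominal coverage uniformly over a class of shapes that, away from the terminal time, may vary arbitrarily from one event to the next. The class contains equal-precision, log-transformed and likelihood-ratio bands taken down to the first event, where there is no Gaussian limit. No regularity of the censoring distribution is needed. If the censoring hazard is at most a multiple of the event hazard, the coverage error is $O(n^{-1/2}\log^5 n)$, and an example shows that the power of $n$ is sharp. Conversely, validity for every shape forces box rather than grid calibration, and asymptotically exponential weights. Under grid calibration, a nominal 95% upper band of constant width on the log scale has limiting coverage 81.1%, and the equal-precision band undercovers by more than any negative power of $\log n$.

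## 1. Introduction

A simultaneous confidence band for a cumulative hazard is specified by a shape, which says how its width varies with time, and by a critical value. Lin et al. (2026) study the band of fixed width around the Nelson–Aalen estimator. They obtain its critical value from an exchangeable bootstrap and from box calibration. This calibration compares each resampled value with the estimator on both sides of a jump, whereas the usual grid calibration uses one side. Exponential weights with box calibration usually perform best in their simulations, but in their limit theory neither choice matters.

Fixed width is a poor shape near the origin. The half-width is of order $n^{-1/2}$, so the lower limit stays negative until the number of events is of order $n^{1/2}$. Lin et al. (2026) mention that their calibration could be used with a transformation or with studentization. This raises the question answered here: for which shapes is box calibration valid, and does any other procedure do as well?

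The classical bands rest on a Gaussian limit (Hall & Wellner, 1980; Nair, 1984; Bie et al., 1987; Hollander et al., 1997). So do their resampling versions (Akritas, 1986; Lin et al., 1994; Bluhmki et al., 2019; Dobler et al., 2019). Equal-precision, log-transformed and likelihood-ratio bands therefore start at a positive time. Weighted limit theorems reach the origin, but only for weights under which the earliest observations are negligible; see Einmahl & Koning (1992) for censored data and Csörgő & Mason (1989) for the uncensored bootstrap. The bootstrap theorem for rectangles of Chernozhukov et al. (2017) needs no limit process. It does need every coordinate to be nearly Gaussian, which fails at the first events.

Without censoring, the law of uniform order statistics calibrates any shape exactly. This underlies the bands of Owen (1995) and Dümbgen & Wellner (2023). Matthews (2013) adapted Owen's band to censored data by computing a critical value for each sample configuration. Beta-distributed jumps appear in the censored Bayesian bootstrap of Lo (1993). Together with envelopes that look one event ahead, they appear in the pointwise intervals of Fay et al. (2013) and the fiducial method of Cui & Hannig (2019). The band theorem in the last paper also goes through the Gaussian limit. We know of no earlier bootstrap result under random censorship that is uniform in the shape of the band down to the first event.

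We prove such a result for box calibration with exponential weights, and give a rate. We then prove a converse, which rules out Efron's bootstrap, the weird bootstrap, Gaussian and Poisson multipliers, and grid calibration with any of the weights considered. The pairing that Lin et al. (2026) selected by simulation is thus singled out at first order once the shape is free.

Section 2 fixes the model and Section 3 describes the resampling schemes. Section 4 defines the shapes and states the coverage results, Section 5 gives the converse, and Section 6 discusses limitations. The proofs are in the Supplementary Material at the end.

## 2. Random censorship model

A positive event time with absolutely continuous cumulative hazard $H$ is censored by an independent positive time. We observe $n$ independent copies $(Z_i,\delta_i)$ of the smaller time $Z$ and the event indicator $\delta$. Write
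$$
y(t)=\mathsf P(Z\ge t),\qquad F(t)=\mathsf P(Z\le t,\delta=1)=\int_0^t y\,\mathrm dH .
$$
Fix $\tau$ such that $y(\tau)>0$ and $p=F(\tau)>0$.

Let $0=E_0<E_1<E_2<\cdots$ list the origin and the uncensored event times, and let $M$ be the number of events in $[0,\tau]$. Let $R(t)=\sum_i 1\{Z_i\ge t\}$ and $R_j=R(E_j)$. At $E_j$, the Nelson–Aalen estimator and its variance estimator are
$$
\widehat H_j=\sum_{k\le j}R_k^{-1},\qquad \widehat\sigma_j^2=\sum_{k\le j}R_k^{-2}.
$$
For $j\ge1$, the vector $\widehat\theta_j=(\log\widehat H_j,\log\widehat\sigma_j)$ lies in the half-plane $\Theta=\{(v,w):v\ge w\}$. Before the first event we use $\widehat H_0=0$, $\widehat\sigma_0=\widehat\sigma_1$ and $\widehat\theta_0=\widehat\theta_1$.

## 3. Resampling schemes

Each scheme produces jumps $\Delta_k^*$ and values $H_j^*=\sum_{k\le j}\Delta_k^*$. We write $\mathsf P^*$ for probability given the data on $[0,\tau]$.

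The exchangeable bootstrap uses nonnegative exchangeable weights, independent of the data, with $\sum_iW_{ni}=n$ and $n^{-1}\sum_i(W_{ni}-1)^2\to1$ in probability. If subject $\pi(k)$ fails at $E_k$, then
$$
\Delta_k^*=\frac{W_{n,\pi(k)}}{\sum_iW_{ni}1\{Z_i\ge E_k\}}.
$$
The wild bootstrap uses $\Delta_k^*=W_k/R_k$, with independent multipliers from a fixed law. The weird bootstrap draws $R_k\Delta_k^*$ independently from $\mathrm{Binomial}(R_k,1/R_k)$.

Renormalized exponential weights give independent $\mathrm{Beta}(1,R_k-1)$ jumps (Lo, 1993; Lin et al., 2026). We call this scheme, and the wild bootstrap with standard exponential multipliers, the two *exponential schemes*. With independent standard exponential variables $\xi_k^*$, they can be written as
$$
\Delta_k^*=1-\exp\{-\xi_k^*/(R_k-1)\},\qquad \Delta_k^*=\xi_k^*/R_k. \tag{1}
$$

Without censoring, the second scheme reproduces the law of $\{H(E_j)\}$ exactly (Rényi, 1953). With censoring, one cannot recover this fact by conditioning on the risk sets, because the number censored between two events is informative about the gap between them. For example, suppose the two hazards are proportional and $j\ge2$. Given the risk sets, $\int_{E_{j-1}}^{E_j}R\,\mathrm dH$ is then gamma distributed with shape $R_{j-1}-R_j$, however large $n$ is.

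## 4. Bands of arbitrary shape and box calibration

### 4.1. Shapes and their calibration

A *shape* is a collection of functions $l_j,u_j:\mathbb R\times\Theta\to[-\infty,\infty]$ for $j\ge0$, with $l_0=-\infty$. It may depend on $n$. The band with parameter $c$ has, on $[E_j,E_{j+1})$, the limits
$$
L_j(c)=\widehat H_j+\widehat\sigma_j\,l_j(c,\widehat\theta_j),\qquad U_j(c)=\widehat H_j+\widehat\sigma_j\,u_j(c,\widehat\theta_j).
$$
Since $H$ is continuous and nondecreasing, the band covers it on $[0,\tau]$ exactly when
$$
L_j(c)\le H(E_j),\qquad H(E_{j+1}\wedge\tau)\le U_j(c)\qquad(0\le j\le M). \tag{2}
$$
Box calibration imitates this event by
$$
L_j(c)\le H_j^*,\qquad H^*_{(j+1)\wedge M}\le U_j(c)\qquad(0\le j\le M), \tag{3}
$$
and grid calibration imitates it by
$$
L_j(c)\le H_j^*\le U_j(c)\qquad(0\le j\le M). \tag{4}
$$

Let $G(c)$ be the probability of (2), and let $G^*_{\rm box}(c)$ and $G^*_{\rm grid}(c)$ be the $\mathsf P^*$-probabilities of (3) and (4). The box critical value is
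$$
\widehat c_{\rm box}=\inf\{c:G^*_{\rm box}(c)\ge1-\alpha\}.
$$
Let $\mathrm{cov}_{\rm box}(\alpha)$ be the probability that (2) holds at $c=\widehat c_{\rm box}$. The grid quantities are defined in the same way. For fixed width, (3) is the calibration of Lin et al. (2026) with the smallest boundary value that they allow.

**Condition 1.** For fixed $K<\infty$ and $0<\eta<\min(p,1-p)$, the following hold.

1. The functions $u_j$ and $-l_j$ are continuous and nondecreasing in $c$. When $M>n(p-\eta)$, any given values $0<H_1^*<\cdots<H_M^*$ satisfy (3) for all large $c$ and violate it for all sufficiently negative $c$.
2. For every $j$ and $c$, $\arctan l_j$ and $\arctan u_j$ are $K$-Lipschitz in $\theta$.
3. For every $c$ and $\theta$, they are $K$-Lipschitz in $j/n$ on the range $|j/n-p|\le\eta$.

We call such a shape *admissible*. Item 1 ensures that a critical value exists. Item 2 limits how strongly the shape reacts to the data, and is void if the shape does not involve $\theta$. Item 3 concerns only events near $\tau$. Elsewhere the dependence on $j$ and $n$ is unrestricted. One-sided bands are allowed.

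*Remark 1.* The standard bands are admissible with an absolute constant $K$. Let $w$ be one of $1$, $1+n\widehat\sigma^2$, $\widehat\sigma$ and $\widehat H$, and put $r=\widehat H/\widehat\sigma\ge1$. For item 2, it suffices to bound the partial derivatives of $u$ in $\theta$ by a multiple of $1+u^2$, and likewise for $l$.

- The limits $\widehat H\pm cw$ include the fixed-width, Hall–Wellner and equal-precision bands. The derivatives are at most $3|u|$ in absolute value.
- Their log-transformed versions $\widehat H\exp(\pm cw/\widehat H)$ have $u=r(e^z-1)$ with $z=cw/\widehat H$. The derivatives are at most $|u|+3r|z|e^z$, and $r|z|e^z\le|u|+u^2$.
- A Poisson likelihood-ratio analogue of Owen's band is $\{h>0:r^2f(h/\widehat H)\le\max(c,0)\}$, where $f(x)=x-1-\log x$. With $x=1+u/r$, implicit differentiation gives $\partial u/\partial\log r=u[1-2f(x)/\{(x-1)f'(x)\}]$. Convexity of $f$ bounds this by $|u|$ in absolute value.

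Where a formula is meaningless before the first event, take $u_0=\infty$. By monotonicity, $U_1$ is then an upper limit on $[0,E_1)$ at no cost in coverage.

### 4.2. Validity for every shape

**Theorem 1.** *For either exponential scheme, there is a sequence $\epsilon_n\to0$ with the following properties. With probability at least $1-\epsilon_n$, simultaneously for all admissible shapes,*
$$
\sup_c|G^*_{\rm box}(c)-G(c)|\le\epsilon_n .
$$
*Moreover, for every admissible shape and every $\alpha\in(0,1)$,*
$$
|\mathrm{cov}_{\rm box}(\alpha)-(1-\alpha)|\le\epsilon_n .
$$

The censoring law may have atoms, and the hazard may vanish or be unbounded. The calibrated statistic need not converge in distribution under any normalization. A rate follows if censoring does not overwhelm the events locally.

**Condition 2.** For some $\kappa<\infty$ and all $0\le s<t\le\tau$,
$$
\mathsf P(s\le Z<t,\delta=0)\le\kappa\,\mathsf P(s\le Z<t,\delta=1).
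$$

This holds if the censoring hazard is at most $\kappa$ times the event hazard, as in all the simulation designs of Lin et al. (2026).

**Theorem 2.** *Under Condition 2, Theorem 1 holds for $n\ge2$ with*
$$
\epsilon_n=Cn^{-1/2}\log^5n,
$$
*where $C$ depends only on $K$, $\eta$, $p$, $y(\tau)$ and $\kappa$. For shapes with $l_j=-\infty$ and $u_j=\infty$ for all $j\ge m$, where $1\le m\le n(p-\eta)$, it holds with*
$$
\epsilon_n=Cm^{1/2}n^{-1}\log^5n .
$$

The second bound applies to a band that stops at the $m$th event. It improves as $m$ decreases, so accuracy requires a large risk set but not a large number of events. The next result shows that the first bound is sharp up to the logarithm.

**Proposition 1.** *Without censoring, and for $K$ large enough, there are admissible shapes for which the exponential wild bootstrap satisfies*
$$
\liminf_{n\to\infty}\ n^{1/2}\sup_{\alpha}|\mathrm{cov}_{\rm box}(\alpha)-(1-\alpha)|>0 .
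$$

## 5. Necessity of exponential weights and box calibration

The converse needs validity at only one distribution of the data, and needs no uniformity in the shape.

**Theorem 3.** *Fix a model as in Section 2, a scheme from Section 3, and either calibration. Suppose that the coverage tends to $1-\alpha$ for every $\alpha\in(0,1)$ and every sequence of admissible shapes. Then the calibration is box calibration, and the scheme is one of the following:*

1. *a wild bootstrap with standard exponential multipliers;*
2. *an exchangeable bootstrap in which the empirical distribution of $W_{n1},\ldots,W_{nn}$ converges weakly, in probability, to the standard exponential law.*

Consider the weird bootstrap together with all the schemes in Section 3 built from independent draws from a fixed law, used as multipliers or as renormalized weights. By Theorems 1 and 3, a procedure in this family is valid for every shape if and only if it combines an exponential scheme with box calibration.

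The failure of the other procedures is not confined to artificial shapes. Under Efron's bootstrap and the weird bootstrap, $H_1^*=0$ with conditional probability tending to $e^{-1}$. A two-sided log-transformed band that starts at the first event then has an infinite critical value for $\alpha<e^{-1}$, with probability tending to one. For grid calibration we have the following results.

**Proposition 2.** *Use either exponential scheme and fix $\alpha\in(0,1)$.*

*(i) For the upper band $U_j=e^c\widehat H_j$ $(j\ge1)$,*
$$
\mathrm{cov}_{\rm grid}(\alpha)\to(1-\alpha)\,\alpha^{\alpha/(1-\alpha)} .
$$

*(ii) Under Condition 2, for the equal-precision band $\widehat H_j\pm c\widehat\sigma_j$ $(j\ge1)$, there is a constant $C$ such that, for all large $n$,*
$$
\mathrm{cov}_{\rm grid}(\alpha)\le1-\alpha-\exp\{-C(\log\log n)^{1/2}\}.
$$

The limit in (i) does not depend on the event or censoring law, and equals $0.811$ at $\alpha=0.05$. The deficit in (ii) eventually exceeds every negative power of $\log n$. Under Condition 2, box calibration of the same bootstrap paths reduces both errors to $O(n^{-1/2}\log^5n)$.

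## 6. Discussion

Indexed by the number of events, the Nelson–Aalen error is close to a weighted random walk with centred exponential steps. The approximation is accurate from the first step. Exponential weights reproduce this walk, and box calibration reproduces the constraints that a band places on it. To first order, a fixed-width band depends only on the Brownian limit of the walk. This is why the two choices have no effect in the limit theory of Lin et al. (2026).

In large samples, one may therefore choose a shape for its width where precision is wanted, without selecting a starting time or deriving a new limit law. Bands for the survival function $e^{-H}$ follow by transformation.

We have not optimized the power of the logarithm or the constants, and we report no simulations. Proposition 1 concerns only the wild scheme, and the results do not rank the two exponential schemes. The proofs also need a risk set of order $n$ throughout. They do not cover the last few observations, or left truncation that leaves few subjects at risk near the origin.

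# Supplementary material

## S1. Random-walk framework

### S1.1. Notation

Write $\lambda=\log n$ and take $n$ large. The constant $C$ may change from line to line. It depends only on $K$, $\eta$, $p$, $y(\tau)$ and, under Condition 2, on $\kappa$.

Events (2)–(4) involve only $[0,\tau]$, so for the exponential schemes we may alter the model afterwards. Remove all censoring on $[\tau,\infty)$ and set the hazard there to one. Choose $\tau'$ with $y(\tau')=y(\tau)/2$, and put $p'=F(\tau')=p+y(\tau)/2$. After $\tau'$, keep the risk set at size $n$ by adding new subjects, so that every $E_j$ is finite. Define $H_j^*$ for all $j$ by (1).

Throughout, $1\le m\le n(p+p')/2$. Outside an event of exponentially small probability, $E_m\le\tau'$ and $R(\tau')\ge ny(\tau)/4$. We include that event in every exceptional event below.

Move $E_0$ to $t_0=\sup\{t:H(t)=0\}$ and put $R_0=R(t_0+)$. The process counting events has the continuous, unbounded compensator $\int_0^tR\,\mathrm dH$. By the random time-change theorem (Aalen & Hoem, 1978), each variable
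$$
\xi_k=\int_{E_{k-1}}^{E_k}R\,\mathrm dH
$$
is standard exponential and independent of the history up to $E_{k-1}$. Put $\Gamma_j=\sum_{k\le j}\xi_k$.

Let $\phi(v)=y\{F^{-1}(v)\}$ on $(0,p']$, and $\phi(0)=\phi(0+)=y(t_0+)$. The variables $V_k=F(E_k)$ that lie below $p'$ are the corresponding order statistics of $n$ uniform variables, and $y(E_k)=\phi(V_k)$ almost surely for $k\ge1$. Define
$$
a_k=n/R_k,\qquad b_k=1/\phi(k/n),\qquad d_k=a_k-b_k\qquad(0\le k\le m).
$$
Both $a_k$ and $b_k$ are nondecreasing and lie in $[1,C]$. The $b_k$ are nonrandom, and $b_k\to b_0$ for fixed $k$.

The scaled errors and the reference walk are
$$
X_j=n\{H(E_j)-\widehat H_j\},\qquad X_j^*=n(H_j^*-\widehat H_j),\qquad S_j=\sum_{k\le j}b_k(\xi_k-1).
$$
Let $S_j^*$ be the same walk built from the $\xi_k^*$. It is independent of the data. Finally, put
$$
S_j^+=S_{j+1}+b_{j+1},\qquad s_j^2=\sum_{k\le j}b_k^2,\qquad \theta_j=\Big(\log\frac{\sum_{k\le j}b_k}{n},\ \log\frac{s_j}{n}\Big),
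$$
with $s_0=s_1$ and $\theta_0=\theta_1$.

We use two standard bounds. Kolmogorov's inequality for $\sum k^{-0.55}b_k(\xi_k-1)$ and summation by parts give
$$
\max_{1\le j\le m}j^{-0.55}|S_j|=O_{\mathsf P}(1). \tag{S1}
$$
Also, $\mathsf E e^{t(\xi_1-1)}\le e^{t^2}$ for $|t|\le1/2$. Hence, for predictable coefficients with $|w_k|\le w$,
$$
\mathsf P\Big[\Big|\sum_{k\le j}w_k(\xi_k-1)\Big|>Cw\{(j\lambda)^{1/2}+\lambda\}\Big]\le n^{-5}. \tag{S2}
$$

### S1.2. Anti-concentration at an arbitrary boundary

The first lemma plays the part that Nazarov's Gaussian inequality plays in Chernozhukov et al. (2017).

**Lemma S1.** *Let $0<\gamma\le1/2$, $\varepsilon>0$ and $\psi=4\varepsilon(\sum_{k=1}^m k^{2\gamma-2})^{1/2}$. For any $v_1,\ldots,v_m\in[-\infty,\infty]$,*
$$
\begin{aligned}
\mathsf P(S_j\le v_j+\varepsilon j^\gamma\text{ for all }j)&\le\mathsf P(S_j\le v_j\text{ for all }j)+\psi,\\
\mathsf P(S_j\ge v_j-\varepsilon j^\gamma\text{ for all }j)&\le\mathsf P(S_j\ge v_j\text{ for all }j)+\psi .
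\end{aligned}
$$

*Proof.* We raise the whole path while changing its law only slightly. Let
$$
Y=\max_{1\le j\le m}\Big(j-2\sum_{k=2}^j\xi_k\Big)\ge1 .
$$
Since $\mathsf Ee^{(1-2\xi_1)/2}<1$, the maximal inequality for supermartingales gives $\mathsf P(Y-1>x)\le e^{-x/2}$. Thus $\mathsf EY\le3$.

Set $\xi_1'=\xi_1+\varepsilon Y$ and $\xi_k'=(1+t_k)\xi_k$ for $k\ge2$, where $t_k=2\varepsilon k^{\gamma-1}$. Since $b_k\ge1$, the corresponding walk satisfies
$$
S_j'-S_j\ge\varepsilon j^{\gamma-1}\Big(Y+2\sum_{k=2}^j\xi_k\Big)\ge\varepsilon j^\gamma .
$$

The variable $Y$ does not involve $\xi_1$. Conditioning on $\xi_2,\ldots,\xi_m$ shows that the shift of $\xi_1$ costs at most $\mathsf E(1-e^{-\varepsilon Y})\le3\varepsilon$ in total variation. The Kullback–Leibler divergence of $(1+t)\xi_1$ from $\xi_1$ is $t-\log(1+t)\le t^2/2$. By Pinsker's inequality, the rescalings cost at most $(\sum t_k^2/4)^{1/2}$. The laws of $S$ and $S'$ are therefore within $\psi$ in total variation.

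Finally, $S_j'\le v_j+\varepsilon j^\gamma$ implies $S_j\le v_j$, and $S_j\ge v_j-\varepsilon j^\gamma$ implies $S_j'\ge v_j$. ∎

### S1.3. Coupling

The next lemma is a weighted approximation in the spirit of Csörgő et al. (1986), with the exponential walk in place of a Gaussian process. For $1\le j\le m$, put
$$
\rho_j=\frac{|X_j-S_j|+|X_j^*-S_j^*|+|d_j|}{j^{1/2}}+|\widehat\theta_j-\theta_j|,\qquad B_j=1+\frac{S_j^2+(S_j^*)^2}{j}.
$$

**Lemma S2.** *Under the joint law of the data and an exponential scheme:*

*(a) $\max_jj^{0.2}\rho_j=o_{\mathsf P}(1)$ and $\max_jj^{-0.1}B_j=O_{\mathsf P}(1)$;*

*(b) under Condition 2, with probability at least $1-Cn^{-2}$, we have $\max_j\rho_j\le Cm^{1/2}n^{-1}\lambda^{5/2}$ and $\max_jB_j\le C\lambda^2$.*

*Proof.* The bounds on $B_j$ follow from (S1) and (S2).

Since $R$ is nonincreasing up to $\tau'$, we have $n\{H(E_k)-H(E_{k-1})\}=\widetilde a_k\xi_k$ for some $\widetilde a_k\in[a_{k-1},a_k]$. Consequently,
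$$
X_j-S_j=\sum_{k\le j}d_{k-1}(\xi_k-1)+r_j,\qquad |r_j|\le\Big(1+\max_{k\le j}\xi_k\Big)(a_j-a_0+b_j-b_0). \tag{S3}
$$
The coefficients $d_{k-1}$ are predictable. For the bootstrap,
$$
X_j^*-S_j^*=\sum_{k\le j}d_k(\xi_k^*-1)+\sum_{k\le j}e_k,\qquad e_k=n\Delta_k^*-a_k\xi_k^* . \tag{S4}
$$
Given the risk sets, the $e_k$ are independent with mean zero. By (1) and Taylor's theorem, $|e_k|\le C\{\xi_k^*+(\xi_k^*)^2\}/n$. Also, because $a_k,b_k\in[1,C]$,
$$
|\widehat\theta_j-\theta_j|\le Cj^{-1}\sum_{k\le j}|d_k|. \tag{S5}
$$

*Part (a).* We first show that
$$
D^2=\sum_{k=0}^m(k+1)^{-0.6}d_k^2=o_{\mathsf P}(1). \tag{S6}
$$
We have
$$
|d_k|\le C\sup_{t\le\tau'}|R(t)/n-y(t)|+C|\phi(V_k)-\phi(k/n)|.
$$
The first term is $O_{\mathsf P}(n^{-1/2})$ and contributes $O_{\mathsf P}(n^{-0.6})$ to $D^2$.

For the second term, represent uniform order statistics as ratios of exponential sums and apply (S1) with unit weights. This gives $\max_kk^{-0.55}|nV_k-k|=O_{\mathsf P}(1)$. Let $\mu$ be the finite measure $-\mathrm d\phi$ on $(0,p']$. When the last maximum is at most $A$,
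$$
\sum_{k=1}^mk^{-0.6}|\phi(V_k)-\phi(k/n)|^2\le\int g_A(nv)\,\mu(\mathrm dv),\qquad g_A(x)=\sum_{k\ge1:\,|x-k|\le Ak^{0.55}}k^{-0.6}.
$$
Here we used that each difference is at most one, and at most the $\mu$-measure of the closed interval between $V_k$ and $k/n$. The function $g_A$ is bounded, and is $O(x^{-0.05})$ as $x\to\infty$. Dominated convergence proves (S6).

By (S6) and Lenglart's inequality, the martingale $\sum_{k\le j}k^{-0.3}d_{k-1}(\xi_k-1)$ is uniformly $o_{\mathsf P}(1)$. Summation by parts shows that the sum in (S3) is $o_{\mathsf P}(1)j^{0.3}$, uniformly in $j$. The same argument, given the risk sets, applies to the first sum in (S4). The second sum is uniformly $O_{\mathsf P}(n^{-1/2})$ by Kolmogorov's inequality.

In the bound on $r_j$, the first factor is $O_{\mathsf P}(1)j^{0.05}$ uniformly. The second is bounded, and tends to zero in probability for each fixed $j$. Hence $\max_jj^{-0.3}|r_j|=o_{\mathsf P}(1)$.

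Finally, $|d_j|\le D(j+1)^{0.3}$, and the Cauchy–Schwarz inequality bounds (S5) by $CDj^{-0.2}$. This proves (a).

*Part (b).* Now $\phi(0)=1$ and $\phi$ is $(1+\kappa)$-Lipschitz. The number of events up to $F^{-1}(v)$ and the number $n-R\{F^{-1}(v)\}$ are binomial, with means at most $(1+\kappa)nv$. Apply Bernstein's inequality on a grid of mesh at most $1/n$ in $(0,p']$, and interpolate by monotonicity. With probability at least $1-Cn^{-2}$, for all $k\le m$,
$$
|nV_k-k|\le C\{(k\lambda)^{1/2}+\lambda\},\qquad |R_k-n\phi(V_k)|\le C\{(nV_k\lambda)^{1/2}+\lambda\}.
$$
On this event, $\max_k|d_k|\le w$, where $w=Cm^{1/2}\lambda/n$.

Truncating $d_k$ at $\pm w$ preserves predictability. Thus (S2) bounds the sums involving $d$ in (S3) and (S4) by $Cwj^{1/2}\lambda$, for all $j$, outside an event of probability $Cn^{-2}$.

We may also assume that $\xi_k,\xi_k^*\le5\lambda$ for all $k\le m$. Then $|r_j|\le C\lambda(j/n+w)\le Cwj^{1/2}\lambda$. The variables $e_k1\{\xi_k^*\le5\lambda\}$ are bounded by $C\lambda^2/n$ and have conditional means $O(n^{-5})$. By Hoeffding's inequality, their partial sums are at most $Cj^{1/2}\lambda^{5/2}/n$ outside an event of probability $Cn^{-2}$. With (S5), this proves (b). ∎

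We now transfer the constraints of a band to the walk. Let $\mathcal C_k(c)$ be the event that $L_j(c)\le H(E_j)$ and $H(E_{j+1})\le U_j(c)$ for $0\le j<k$. Let $\mathcal A_k(c,\varepsilon)$ be the event that
$$
S_j\ge s_jl_j(c,\theta_j)-\varepsilon j^\gamma,\qquad S_j^+\le s_ju_j(c,\theta_j)+\varepsilon(j+1)^\gamma\qquad(0\le j<k).
$$
Starred events use $H^*$ and $S^*$. Put $\Pi_k(c)=\mathsf P\{\mathcal A_k(c,0)\}$.

**Lemma S3.** *There are a number $\varepsilon$ and an event $\mathcal B$ such that, outside $\mathcal B$, for every admissible shape, every $c$ and every $k\le m$,*
$$
\mathcal A_k(c,-\varepsilon)\subset\mathcal C_k(c)\subset\mathcal A_k(c,\varepsilon),
$$
*and likewise for the starred events. One may take $\gamma=0.4$ with $\varepsilon\to0$ and $\mathsf P(\mathcal B)\to0$. Under Condition 2, one may take $\gamma=1/2$, $\varepsilon=Cm^{1/2}n^{-1}\lambda^{9/2}$ and $\mathsf P(\mathcal B)\le Cn^{-2}$.*

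*Proof.* Put $\rho_0=\rho_1$. The $j$th upper constraint is $\widehat z\le\widehat u$, where
$$
\widehat z=(X_{j+1}+a_{j+1})/(n\widehat\sigma_j),\qquad \widehat u=u_j(c,\widehat\theta_j).
$$
Let $z=S_j^+/s_j$ and $u=u_j(c,\theta_j)$. The map $v\mapsto\arctan(xe^v)$ is $1/2$-Lipschitz for every $x$. Together with item 2 of Condition 1, this gives
$$
|\arctan\widehat z-\arctan z|+|\arctan\widehat u-\arctan u|\le\nu_j,\qquad \nu_j=C(\rho_j+\rho_{j+1}).
$$

Put $w_j=3(1+z^2)\nu_j\le CB_{j+1}\nu_j$. The derivative of $\arctan$ on $[z-1,z+1]$ is at least $1/\{3(1+z^2)\}$. Therefore, if $w_j\le1$,
$$
z+w_j\le u\ \Longrightarrow\ \widehat z\le\widehat u\ \Longrightarrow\ z-w_j\le u .
$$
The quantity $w_j$ depends on neither the shape nor $c$. By Lemma S2, it is uniformly $o_{\mathsf P}(1)(j+1)^{-0.1}$. On the event in Lemma S2(b), it is at most $Cm^{1/2}n^{-1}\lambda^{9/2}$. Multiplying by $s_j\le C(j+1)^{1/2}$ gives the stated tolerances.

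The lower constraints are treated in the same way, with $\widehat z=X_j/(n\widehat\sigma_j)$ and $z=S_j/s_j$. So are the starred constraints. ∎

### S1.4. The terminal time

Put $m_\pm=\lfloor np\pm2(n\lambda)^{1/2}\rfloor$. By Hoeffding's inequality, $m_-<M<m_+$ with probability at least $1-n^{-2}$. The next lemma does not need Condition 2.

**Lemma S4.** *For every admissible shape and every $c$,*
$$
0\le\Pi_{m_-}(c)-\Pi_{m_+}(c)\le Cn^{-1/2}\lambda^{9/2}.
$$

*Proof.* Put
$$
k=m_--1,\qquad h=\lfloor n/\lambda^5\rfloor,\qquad w=n^{1/4}\lambda,\qquad g_j=s_ju_j(c,\theta_j).
$$
Let $\mathcal E$ be the event that $S_j^+\le g_j$ for all $j\le k$, but not for all $j<m_+$. We bound $\mathsf P(\mathcal E)$. The argument for the lower boundary is the same with signs reversed.

On $k-h\le j\le m_+$, both $\theta_j$ and $\log s_j$ are $C/n$-Lipschitz in $j$, and $n^{-1/2}s_j\in[1/C,C]$. By items 2 and 3 of Condition 1, $\arctan(n^{-1/2}g_j)$ is also $C/n$-Lipschitz there. By (S2), outside an event of probability $Cn^{-2}$,
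$$
\max_{j<m_+}|S_j^+|\le n^{1/2}\lambda/2,\qquad\max_{k<j<m_+}|S_j^+-S_k^+|\le w/2. \tag{S7}
$$

If $g_k<-n^{1/2}\lambda$, then (S7) violates the constraint at $k$. If $g_k>n^{1/2}\lambda$, then $g_j>n^{1/2}\lambda/2$ for $k<j<m_+$, so (S7) satisfies all the later constraints. In both cases $\mathsf P(\mathcal E)\le Cn^{-2}$.

Otherwise $|g_j|\le2n^{1/2}\lambda$ throughout the range, and hence $|g_j-g_k|\le\beta|j-k|$ with $\beta=C\lambda^2n^{-1/2}$. Since $\beta(m_+-k)\le w/2$, the event $\mathcal E$ and (S7) imply
$$
g_k-w\le S_k^+\le g_k. \tag{S8}
$$
Combining (S8) with the constraints at $k-i$, we obtain
$$
Y_i:=2w+\beta i+S_{k+1}-S_{k+1-i}\ge0\qquad(0\le i\le h). \tag{S9}
$$
The event (S9) and the increment $S_{k+1}-S_{k+1-h}$ are jointly independent of $S_{k+1-h}$. By the Berry–Esseen theorem, $S_{k+1-h}$ falls in any given interval of length $w$ with probability at most $Cwn^{-1/2}$. Thus
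$$
\mathsf P(\mathcal E)\le Cwn^{-1/2}q_h+Cn^{-2},
$$
where $q_i=\mathsf P(\zeta>i)$ and $\zeta$ is the first index at which $Y$ is negative.

To bound $q_h$ we use an association argument, as in Denisov et al. (2018). Both $\max(Y_i,0)$ and $1\{\zeta>i\}$ are increasing in the $\xi$'s. Harris's inequality, and the second and fourth moments of the increment in (S9), give
$$
\mathsf E(Y_i;\zeta>i)\ge q_i\,\mathsf E\max(Y_i,0)\ge q_i\,i^{1/2}/C .
$$
The undershoot at $\zeta$ is at most $C\max_{r\le m_+}(1+\xi_r)$, whose mean is at most $w$. Optional stopping therefore gives
$$
\mathsf E(Y_i;\zeta>i)\le3w+\beta\sum_{r=0}^{i-1}q_r .
$$
With $Q=\max_{1\le i\le h}i^{1/2}q_i$, the last two displays yield $Q/C\le3w+\beta(1+2Qh^{1/2})$. Since $\beta h^{1/2}\to0$, we have $Q\le Cw$. Hence
$$
\mathsf P(\mathcal E)\le Cw^2(nh)^{-1/2}+Cn^{-2}\le Cn^{-1/2}\lambda^{9/2}.\qquad∎
$$

## S2. Proofs

### S2.1. Proof of Theorems 1 and 2

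Apply Lemma S3 with $m=m_+$, and add the event $M\notin(m_-,m_+)$ to $\mathcal B$. Outside $\mathcal B$, the event (2) contains $\mathcal C_{m_+}(c)$ and is contained in $\mathcal C_{m_-}(c)$. It therefore lies between $\mathcal A_{m_+}(c,-\varepsilon)$ and $\mathcal A_{m_-}(c,\varepsilon)$. The event (3) lies between the starred versions, which are independent of the data and have the same probabilities.

Write $\Pi=\Pi_{m_-}$. Apply Lemma S1 to each of the two boundaries, and then Lemma S4. For all admissible shapes and all $c$,
$$
\begin{aligned}
|G(c)-\Pi(c)|&\le2\psi+Cn^{-1/2}\lambda^{9/2}+\mathsf P(\mathcal B),\\
|G^*_{\rm box}(c)-\Pi(c)|&\le2\psi+Cn^{-1/2}\lambda^{9/2}+\mathsf P^*(\mathcal B).
\end{aligned} \tag{S10}
$$
Let
$$
\epsilon=2\psi+Cn^{-1/2}\lambda^{9/2}+\mathsf P(\mathcal B)^{1/2},\qquad \Omega=\{\mathsf P^*(\mathcal B)\le\mathsf P(\mathcal B)^{1/2}\}.
$$
By Markov's inequality, $\mathsf P(\Omega)\ge1-\epsilon$. On $\Omega$, both differences in (S10) are at most $\epsilon$.

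With $\gamma=0.4$, the series in $\psi$ converges, so $\epsilon\to0$. Under Condition 2, with $\gamma=1/2$, we have $\psi\le C\varepsilon\lambda^{1/2}$, so $\epsilon\le Cn^{-1/2}\lambda^5$.

It remains to pass to coverage. The function $\Pi$ is continuous, because the limits are continuous in $c$ and each $S_j$ with $j\ge1$ has a density. On $\Omega$, item 1 of Condition 1 shows that $G^*_{\rm box}$ increases from 0 to 1. Hence $\Pi$ takes every value in $(\epsilon,1-\epsilon)$.

If $1-\alpha>3\epsilon$, choose $c_-$ with $\Pi(c_-)=1-\alpha-2\epsilon$. On $\Omega$ we have $G^*_{\rm box}(c_-)<1-\alpha$, so $\widehat c_{\rm box}\ge c_-$. Therefore
$$
\mathrm{cov}_{\rm box}(\alpha)\ge G(c_-)-\epsilon\ge1-\alpha-4\epsilon .
$$
This bound is trivial if $1-\alpha\le3\epsilon$. In the same way, choosing $c_+$ with $\Pi(c_+)=1-\alpha+2\epsilon$ when $\alpha>3\epsilon$ gives $\mathrm{cov}_{\rm box}(\alpha)\le1-\alpha+4\epsilon$. Take $\epsilon_n=4\epsilon$.

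Finally, suppose that the shape imposes no constraints for $j\ge m$. When $M>m$, the events (2) and (3) equal $\mathcal C_m(c)$ and $\mathcal C_m^*(c)$. Repeat the argument with this $m$ and with $\Pi=\Pi_m$. Lemma S4 is not needed, and $\epsilon\le Cm^{1/2}n^{-1}\lambda^5$. ∎

### S2.2. Proof of Proposition 1

Without censoring, $F=1-e^{-H}$ and $R_k=n-k+1$. Put $x=cn^{-1/2}$ and take the upper band $U_j=-\log(1-j/n-x)$, read as $\infty$ when $j/n+x\ge1$. It covers exactly when $x\ge D$, where $D=\sup_{t\le\tau}\{F(t)-F_n(t)\}$ and $F_n$ is the empirical distribution function.

Let $J(x)=\min\{j\ge0:V_{j+1}>j/n+x\}$. For $x>0$ and $j/n+x<1$, the first-passage formula of Birnbaum & Tingey (1951) gives
$$
f_j(x):=\mathsf P\{J(x)=j\}=\binom nj x\,(x+j/n)^{j-1}(1-x-j/n)^{n-j}.
$$
The band fails exactly when $J(x)/n+x<p$. By Rényi's representation, the variables $1-e^{-H_j^*}$ are distributed as uniform order statistics. The true and bootstrap failure probabilities are therefore
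$$
\beta(x)=\mathsf P(D>x)=\sum_{j<n(p-x)}f_j(x),\qquad\beta^*(x)=\sum_{j<M}f_j(x).
$$

Restrict to $\alpha\in[1/4,3/4]$ and to $|M/n-p|\le\eta$. The latter fails with exponentially small probability. By Donsker's theorem, the true and bootstrap critical values of $c$ lie inside a fixed compact interval $I\subset(0,\infty)$. For $c\in I$, the $u_j$ are nonrandom and have increments $O(1/n)$ on $|j/n-p|\le\eta$. Extending them outside $I$ with slope one in $c$ gives an admissible shape with the same critical values.

For these $c$ and $j$, Stirling's formula gives $1/(Cn)\le f_j(x)\le C/n$. The jumps of $\beta$ in this range are therefore $O(1/n)$, so $\mathsf P\{\beta(D)>\alpha\}=1-\alpha+O(1/n)$. Since $D\ge p-M/n$,
$$
\beta^*(D)-\beta(D)=\sum_{n(p-D)\le j<M}f_j(D)\ge0. \tag{S11}
$$
The calibrated band covers whenever $\beta^*(D)>\alpha$. Hence
$$
\mathrm{cov}_{\rm box}(\alpha)-(1-\alpha)\ge\mathsf P\{\beta(D)\le\alpha<\beta^*(D)\}-C/n. \tag{S12}
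$$

The maximum of a Brownian bridge on $[0,p]$ has a continuous law and is almost surely not attained at $p$. By Donsker's theorem again, with probability bounded away from zero, $\beta(D)\in[0.4,0.6]$ and $M-n(p-D)\ge n^{1/2}/C$. On that event, (S11) is at least $n^{-1/2}/C$. The integral of (S12) over $\alpha\in[1/4,3/4]$ is thus at least $n^{-1/2}/C$. ∎

### S2.3. Proof of Theorem 3

We first identify the law of the first two bootstrap jumps. For the exchangeable bootstrap, $R_k\Delta_k^*$ is $W_{n,\pi(k)}$ divided by the average weight in the $k$th risk set. Given the data and the unordered weights, this average is the mean of a simple random sample. It has mean one and variance at most $R_k^{-1}n^{-1}\sum_i(W_{ni}-1)^2$, so it tends to one in probability.

Given the data, $(W_{n,\pi(1)},W_{n,\pi(2)})$ has the law of $(W_{n1},W_{n2})$. These laws are tight, because the weights are nonnegative with mean one. Take any subsequence along which they converge, to the law of $(W_1,W_2)$ say. The conditional law of $(R_1\Delta_1^*,R_2\Delta_2^*)$ then converges to the same limit in probability. For the wild bootstrap this holds with two independent multipliers. For the weird bootstrap it holds with two independent Poisson variables of mean one.

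For $j=1$ or $2$, take the shape whose only constraint is $l_j=-c$. The two calibrations agree for it. Since $R_2/R_1\to1$ in probability, for all but countably many $\alpha$ the critical value converges in probability to the $(1-\alpha)$-quantile $q_j(\alpha)$ of $j^{-1/2}(j-\sum_{k\le j}W_k)$. By the part of Lemma S2(a) that concerns the data, the coverage tends to
$$
\mathsf P\{j^{-1/2}(j-\Gamma_j)\le q_j(\alpha)\}.
$$
By hypothesis this equals $1-\alpha$, so the two quantile functions agree almost everywhere. Thus $W_1$ has the law of $\Gamma_1$, and $W_1+W_2$ has the law of $\Gamma_2$. This excludes the weird bootstrap and settles the wild case.

In the exchangeable case the conclusion holds along every convergent subsequence. For each $s>0$, the variable $n^{-1}\sum_ie^{-sW_{ni}}$ therefore has mean tending to $(1+s)^{-1}$ and second moment tending to $(1+s)^{-2}$. It converges in probability to $(1+s)^{-1}$, which gives the stated convergence of the empirical distribution.

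Finally, take the shape whose only constraint is $u_1=c$. Under grid calibration, $1+\widehat c_{\rm grid}$ tends to the exponential quantile $\log(1/\alpha)$. With probability tending to one, the band covers exactly when $R_1H(E_2)\le1+\widehat c_{\rm grid}$. Its coverage thus tends to
$$
\mathsf P\{\Gamma_2\le\log(1/\alpha)\}=1-\alpha-\alpha\log(1/\alpha)<1-\alpha.\qquad∎
$$

### S2.4. Proof of Proposition 2

Both shapes are admissible and have $u_0=\infty$. Lemmas S3 and S4 apply to the event (4), with the same proofs, when $S_j^+$ is replaced by $S_j$. Let $\Pi^{\rm g}$ denote $\Pi$ after this replacement. As in (S10), with probability at least $1-\epsilon$,
$$
\sup_c|G^*_{\rm grid}(c)-\Pi^{\rm g}(c)|\le\epsilon,\qquad\sup_c|G(c)-\Pi(c)|\le\epsilon. \tag{S13}
$$

*Part (i).* Fix $x=e^c>1$. By (S1), the probability that some constraint beyond index $J$ fails tends to zero as $J\to\infty$, uniformly in $n$. Since $b_k\to b_0$ for fixed $k$,
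$$
\Pi^{\rm g}(c)\to\mathsf P(\Gamma_j\le xj\text{ for all }j\ge1),\qquad\Pi(c)\to\mathsf P(\Gamma_{j+1}\le xj\text{ for all }j\ge1).
$$

Let $Y=\sup_{j\ge0}(\Gamma_j-xj)$. This is the stationary waiting time in a queue with interarrival time $x$ and standard exponential service. Its law is given by
$$
\mathsf P(Y>t)=\omega e^{-(1-\omega)t}\qquad(t\ge0),
$$
where $\omega\in(0,1)$ solves $\omega=e^{-x(1-\omega)}$ (Asmussen, 2003, §X.5). The first limit is therefore $1-\omega$.

The second limit is $\mathsf P(\xi+\xi'+Y\le x)$, where $\xi$ and $\xi'$ are standard exponential and the three variables are independent. Laplace transforms show that $\xi'+Y$ is exponential with rate $1-\omega$. The second limit thus equals
$$
1-\frac{e^{-(1-\omega)x}-(1-\omega)e^{-x}}{\omega}=(1-\omega)\,\omega^{\omega/(1-\omega)} .
$$
As $x$ increases over $(1,\infty)$, $\omega$ decreases continuously and strictly from 1 to 0. By (S13), $\exp(\widehat c_{\rm grid})$ converges in probability to the value of $x$ at which $\omega=\alpha$. Since the bands are nested, the claim follows.

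*Part (ii).* Constants may now depend on $\alpha$, and $\epsilon\le Cn^{-1/2}\lambda^5$. Here
$$
\Pi^{\rm g}(c)=\mathsf P(|S_j|\le cs_j\text{ for }1\le j<m_-).
$$
Choose $c=c_n$ with $\Pi^{\rm g}(c)=1-\alpha+2\epsilon$. By (S13),
$$
\mathrm{cov}_{\rm grid}(\alpha)\le1-\alpha+4\epsilon-\{\Pi^{\rm g}(c)-\Pi(c)\}. \tag{S14}
$$

Summation by parts gives $|S_j|\le C\max_{k\le j}|\Gamma_k-k|$. The law of the iterated logarithm then shows that $c\le C(\log\log n)^{1/2}$. Also $c\to\infty$, because $S_j/s_j\to j^{-1/2}(\Gamma_j-j)$ for fixed $j$, and this sequence is almost surely unbounded.

Since $S_j^+\ge S_j$, the event defining $\Pi(c)$ is contained in the event defining $\Pi^{\rm g}(c)$. It is disjoint from
$$
\mathcal E=\{\xi_1\le1,\ cs_1<S_1^+\le cs_1+1\}.
$$
As $s_1=b_1\le b_2\le C$, we have $\mathsf P(\mathcal E)\ge e^{-c}/C$. On $\mathcal E$, for large $n$, we have $|S_1|\le cs_1$ and $0\le S_2\le cs_1\le cs_j/\sqrt2$ for $j\ge2$.

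The walk $\widetilde S_j=S_j-S_2$ is independent of $\mathcal E$. On $\mathcal E$, all the constraints defining $\Pi^{\rm g}(c)$ hold if
$$
|\widetilde S_j|\le cs_j/4\quad(2\le j\le c^3),\qquad|\widetilde S_j|\le cs_j-cs_1\quad(c^3<j<m_-). \tag{S15}
$$
We bound the unconditional probability of (S15). Its first part has probability tending to one, by (S1). For $j>c^3$ we have $c(1+s_1)\le Cc^{-0.2}j^{0.4}$. Its second part therefore holds whenever $|S_2|\le c$ and
$$
|S_j|\le cs_j-Cc^{-0.2}j^{0.4}\qquad(1\le j<m_-).
$$
By Lemma S1 with $\gamma=0.4$, this has probability at least $\Pi^{\rm g}(c)-o(1)$. Consequently,
$$
\Pi^{\rm g}(c)-\Pi(c)\ge\{1-\alpha-o(1)\}\,\mathsf P(\mathcal E)\ge\exp\{-C(\log\log n)^{1/2}\}.
$$
The last quantity is of larger order than $\epsilon$, so (S14) completes the proof. ∎
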